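# Certificates of Global Optimality and the Volume of Hyperbolic Polytopes

Claude

*Autonomous unpublished manuscript*

We ask how few function and gradient evaluations can certify the global maximum of a function of $m$ variables under a one-sided curvature bound, when no slack in the bound is assumed. Each certificate defines a hyperbolic polytope of dimension $d=m+1$, whose volume controls the usual gap integral. We show that, up to logarithmic factors, the largest volume of a finite-volume hyperbolic polytope with $N$ facets is $N$ for $d=4$, $N^{3/2}$ for $d=5$ and $N^{5/3}$ for $d=6$. For $d\ge 8$ it is at least of order $N^{(d+4)/6}$. On a cube, the gap integral is therefore a lower bound for the size of every certificate, up to logarithmic factors, exactly when $m\le3$. For $d\ge7$ our upper and lower exponents do not match.

## 1. Introduction

Let $f$ be a differentiable function on a full-dimensional compact polytope $X\subset\mathbb R^m$, with maximum $f_\star$. Breiman and Cutler [4] assume a constant $K>0$ for which

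$$f(y)\le h_x(y):=f(x)+\nabla f(x)\cdot(y-x)+K|y-x|^2\qquad(x,y\in X).\tag{1}$$

Call a finite set $S\subset X$ an *$\varepsilon$-certificate* if the envelope $B=\min_{x\in S}h_x$ is at most $f_\star+\varepsilon$ on $X$. Their algorithm stops only when it holds a certificate. Thus the size $n_\star(f,\varepsilon)$ of the smallest certificate limits the speed of their method, and of any other method that uses the same envelope.

The natural candidate for a lower bound on $n_\star$ is the *gap integral*

$$I(f,\varepsilon)=\int_X\Big(\frac{K}{f_\star+\varepsilon-f(y)}\Big)^{m/2}dy .$$

It is one, up to a logarithm, when $K$ overestimates the best constant in (1) by a fixed factor. We determine the dimensions in which it remains one under (1) alone.

The question leads to an extremal problem in hyperbolic geometry. Let $V_d(N)$ be the supremum of the volumes of finite-volume convex polytopes in $\mathbb H^d$ with at most $N$ facets. We prove that, up to powers of $\log N$,

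$$V_4(N)\approx N,\qquad V_5(N)\approx N^{3/2},\qquad V_6(N)\approx N^{5/3},$$

and that $V_d(N)$ is superlinear by a power of $N$ for every $d\ge5$. By contrast, volume is at most linear in the number of *vertices* in all dimensions [3].

On a cube, and up to logarithmic factors, it follows that a certificate needs $I$ points when $m\le3$, $I^{2/3}$ points when $m=4$, and $I^{3/5}$ points when $m=5$. None of these exponents can be improved.

Section 2 connects the two problems and describes a four-dimensional example. Section 3 develops the geometry behind the upper bounds, which are proved in Section 4. Section 5 gives the consequences for optimization, using functions constructed in the appendix.

The solution is incomplete in two respects. We do not know whether the logarithmic factors are needed. For $d\ge7$ we only bracket the exponent of $V_d$, which for large $d$ lies between $(d+4)/6$ and $(1-\ln2)d+O(1)$.

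## 2. Background

### 2.1 Integrals and Volumes

Envelope methods go back to Piyavskii [10] and Shubert [12]. For Lipschitz functions of one variable, Hansen, Jaumard and Lu [8] compared the smallest certificate with an integral of the reciprocal gap. Bachoc, Cesari and Gerchinovitz [1] treated several variables, and Zhao [13] removed a logarithm from their lower bound. These multivariate lower bounds require slack in the Lipschitz constant, at least near the maximizers.

Slack also settles the matter quickly under (1). Suppose (1) holds with $\theta K$ in place of $K$, where $\theta<1$. In the *territory* of a certificate point $x$, that is, the set where $B=h_x$, we have

$$f_\star+\varepsilon-f(y)\ge\max\{\varepsilon,\,(1-\theta)K|y-x|^2\}.$$

Each territory then contributes $O\big((1-\theta)^{-m/2}\log(2+K\operatorname{diam}(X)^2/\varepsilon)\big)$ to $I$.

At $\theta=1$ this gives nothing. We use instead the classical correspondence between power diagrams and hemispheres, familiar from Ford domains.

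**Proposition 2.1.** *If $X$ has $q$ facets and $f$ satisfies (1), then $I(f,\varepsilon)\le m\,V_{m+1}(n_\star(f,\varepsilon)+q)$.*

*Proof.* Take a smallest certificate $S$ and $\varepsilon'>\varepsilon$. The function $\rho=(f_\star+\varepsilon'-B)/K$ is positive on $X$ and has the form $\max_{x\in S}(e_x-|y-a_x|^2)$. In the upper half-space model, the region $\{(y,s):y\in X,\ s^2\ge\rho(y)\}$ is cut out by at most $|S|$ hemispheres and $q$ vertical hyperplanes. It is therefore a convex hyperbolic polytope, with volume

$$\int_X\int_{\sqrt{\rho(y)}}^\infty s^{-m-1}\,ds\,dy=\frac1m\int_X\rho^{-m/2}\,dy.$$

This is finite, and it is at least $I(f,\varepsilon')/m$ because $B\ge f$. Let $\varepsilon'\downarrow\varepsilon$. ∎

Geodesic simplices of any fixed dimension at least two have bounded hyperbolic volume [7]. Triangulation and the upper bound theorem [9] therefore give $V_d(N)=O(N^{\lfloor d/2\rfloor})$, which is linear for $d\le3$. The linear bound in the number of vertices is due to Benjamini and Eldan [3]; see also Rivin [11]. Belolipetsky and Kapovich [2, Theorem 3.5] give a linear bound in the number of facets for Coxeter polytopes. We know of no earlier superlinear example, and of no earlier improvement on the exponent $\lfloor d/2\rfloor$ for general polytopes.

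### 2.2 Four-dimensional Illustration

Put $\kappa=\sqrt N$. There is a polytope $D_1\subset\mathbb R^3$ with $O(N)$ facets that lies between the concentric balls of radii $\kappa-1/\kappa$ and $\kappa$. On $[0,N]\times D_1$, consider the minimum of the paraboloids

$$(y_0-l)^2+|y_1|^2-\kappa^2,\qquad l=0,\dots,N.$$

It never exceeds $1/4$, and it is at least $-4$ where $\kappa-2/\kappa\le|y_1|\le\kappa-1/\kappa$. That region has volume of order $N\kappa$. So $O(N)$ paraboloids and walls produce a gap integral of order at least $N^{3/2}$.

The saving comes from reuse, since every wall serves all of the paraboloids. The placing of spheres in orthogonal subspaces recalls Lenz's construction for the unit distance problem [5].

## 3. The General Polytope

We cover a polytope by hyperbolic unit balls and attach a list of facets to each ball. The first $k$ facets locate the ball to a certain accuracy. Further facets improve the accuracy, but they also force the polytope to be thin there. This tradeoff gives a bound in every dimension.

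The sharp exponents need one more fact. Facets that are reused at distant places run along some direction, as the walls above run along the $y_0$-axis. That direction is then unavailable for separating nearby balls.

### 3.1 Definitions and Notation

Fix $d\ge4$ and let $N$ be large. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $d$, and $C$ denotes a sufficiently large such constant. Lengths are Euclidean unless we say otherwise.

We use the Klein model in the unit ball of $\mathbb R^d$. Write

$$Q(y)=1-|y|^2,\qquad \langle z,y\rangle=1-z\cdot y=\tfrac12\big(|z-y|^2+Q(z)+Q(y)\big).$$

The volume element is $Q^{-(d+1)/2}dy$, and $\cosh\operatorname{dist}(z,y)=\langle z,y\rangle/\sqrt{Q(z)Q(y)}$.

Let $P$ be the intersection of at most $N$ Euclidean halfspaces that define a hyperbolic polytope of finite positive volume. We may assume that the origin is interior to $P$. Then $P$ lies in the closed unit ball. Otherwise its interior would meet the sphere, and the volume would be infinite.

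A facet $F$ has an outer unit normal $n_F$ and a slack $s_F(y)=c_F-n_F\cdot y$, where $0<c_F<1$. Put $r_F=\sqrt{1-c_F^2}$. For $y\in F$,

$$|y-n_F|^2+Q(y)=2(1-c_F)\asymp r_F^2.\tag{2}$$

The hyperbolic distance from a point $y$ to the hyperplane of $F$ has $\sinh$ equal to $|s_F(y)|/(r_F\sqrt{Q(y)})$.

**Definition 3.1 (site, weight, scale).** *Fix a maximal subset of the hyperbolic polytope with mutual hyperbolic distances at least 1, and call its points sites. For a site $z$, let $U(z)$ be the part of $P$ within hyperbolic distance 1 of $z$. The weight $w(z)$ is the hyperbolic volume of $U(z)$. The scale $t=t(z)$ is the power of two with $t/2<\sqrt{Q(z)}\le t$.*

The volume of $P$ is at most the sum of the weights. For $y\in U(z)$ we have $Q(y)\asymp t^2$, $\langle z,y\rangle\lesssim t^2$ and $|y-z|\lesssim t$. A set of diameter $O(t)$ contains $O(1)$ sites of scale $t$, since these are at bounded hyperbolic distance from each other.

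Put $M=N^{d^2}$, and call a site *heavy* if $w(z)\ge1/M$. There are finitely many heavy sites.

**Lemma 3.1.** *The sites that are not heavy have total weight $O(1)$.*

*Proof.* Let $a(z)$ be the hyperbolic area of $\partial P$ inside the hyperbolic unit ball about such a site. The relative isoperimetric inequality in that ball gives $w^{1-1/d}\lesssim a$. Hence $w\lesssim M^{-1/d}a=N^{-d}a$.

The balls have bounded overlap. The barycentric subdivision of $\partial P$ has at most $N^d$ simplices, each of bounded area. So $\sum a(z)\lesssim N^d$. ∎

### 3.2 Choosing the Facets

We write $n_i,s_i,r_i$ for the data of a facet $F_i$.

**Lemma 3.2.** *To each site $z$ we can attach a vertex $p$ of $P$, facets $F_1,\dots,F_d$ through $p$, and powers of two $b_1\ge\dots\ge b_d\ge b_{d+1}=t$, with the following properties.*

*(i) $|p-z|\lesssim t$ and $Q(p)\lesssim t^2$.*

*(ii) For each $k\le d$ there are $\lambda_{ki}\ge0$ and a vector $v_k$ with*

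$$z=\sum_{i\le k}\lambda_{ki}n_i+v_k,\qquad |v_k|\lesssim b_{k+1},\qquad \lambda_{ki}s_i(y)\lesssim\langle z,y\rangle\quad(y\in P).$$

*(iii) Let $\Pi_k$ be the orthogonal projection onto $W_k=\operatorname{span}(n_1,\dots,n_k)$. If $b_k>b_{k+1}$, then for all $\theta\in\mathbb R^k$ and $y\in P$,*

$$\Big|\sum_{i\le k}\theta_i\lambda_{ki}n_i\Big|\ge\frac{b_k}2\max_i|\theta_i|,\qquad |\Pi_k(y-p)|\lesssim\frac{\langle z,y\rangle}{b_k}.$$

*In particular $\dim W_k=k$.*

*(iv) $w(z)\lesssim\prod_{k=2}^d(t/b_k)$.*

*Proof.* Let $p$ be a vertex maximizing $z\cdot y$ over $P$. Then $\langle z,p\rangle\le\langle z,z\rangle\le t^2$, which gives (i).

The vector $z$ lies in the normal cone at $p$. By Carathéodory's theorem, $z=\sum_{i\le d}\lambda_{di}n_i$ for $d$ facets through $p$ and some $\lambda_{di}\ge0$. Consequently

$$\sum_i\lambda_{di}s_i(y)=z\cdot(p-y)\le\langle z,y\rangle .$$

For $k=d,d-1,\dots,1$ in turn, let $\sigma_k$ be the minimum of $|\sum_{i\le k}\theta_i\lambda_{ki}n_i|$ subject to $\max|\theta_i|=1$. After a change of sign and a relabelling of the first $k$ facets, a minimizer has $\theta_k=1$. Set $\lambda_{k-1,i}=(1-\theta_i)\lambda_{ki}$, and let $b_k$ be the least power of two that is at least $\max(\sigma_k,b_{k+1})$.

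Each step keeps the coefficients nonnegative, at most doubles them, and changes the vector sum by a vector of length $\sigma_k$. This proves (ii). It also shows that $|z|\le db_1$. Since $t\le b_1$ and $|z|^2+t^2\ge1$, we get $b_1\gtrsim1$.

If $b_k>b_{k+1}$, then $\sigma_k>b_k/2$, which is the first inequality of (iii). Any unit vector of $W_k$ is then $\sum\theta_i\lambda_{ki}n_i$ with $|\theta_i|\le2/b_k$. The second inequality follows from (ii) and the identity $n_i\cdot(p-y)=s_i(y)$.

For each $k$, either $b_k=t$ or $b_k=b_l>b_{l+1}$ for some $l\ge k$. In both cases the convex set $U(z)$ has a projection of diameter $O(t^2/b_k)$ onto a subspace of dimension at least $k$. The $k$-th shortest axis of its John ellipsoid is therefore $O(t^2/b_k)$. Thus $w\lesssim t^{-d-1}\prod_{k=1}^d(t^2/b_k)$, and (iv) follows from $b_1\gtrsim1$. ∎

Take $k=1$ in (ii). Since $1-|z|\le t^2\le b_2$, we have $\lambda_{11}=1+O(b_2)$. Together with (2) and (iv), this shows that every heavy site satisfies

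$$|z-n_1|\lesssim b_2,\qquad r_1\lesssim b_2\lesssim Mt.\tag{3}$$

The next lemma lets us assume a lower bound on $r_1$ as well.

**Lemma 3.3.** *There are $O(N\log N)$ heavy sites with $r_1<t$.*

*Proof.* Let $T$ be a power of two with $T\asymp MN$. We first show that every heavy site has an *anchor*, meaning a facet $A$ with

$$t/T\lesssim r_A\lesssim Tt,\qquad |z-n_A|\lesssim Tt.$$

The cones from the origin over the facets cover $P$. So for some facet $A$, the part $U_A$ of $U(z)$ in the cone over $A$ has hyperbolic volume at least $1/(MN)$.

Points of $U_A$ are within $O(t^2)$ of $A$. They are therefore within hyperbolic distance $O(t/r_A)$ of its hyperplane, and $U_A$ has volume $O(t/r_A)$. They also lie in a shell of thickness $O(t^2)$ and in a cone of solid angle $O(r_A^{d-1})$, so the volume is $O((r_A/t)^{d-1})$. These two estimates give the bounds on $r_A$. The bound on $|z-n_A|$ then follows from (2).

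For each power of two $t$, choose a maximal $t$-separated subset $E_t$ of the facet normals, with $E_{2t}\subset E_t$. By (2), a site with $r_1<t$ is within $O(t)$ of some $e\in E_t$. Each pair $(e,t)$ serves $O(1)$ sites, so it is enough to count pairs.

Each normal $e$ occurs in $O(\log N)$ pairs with $e\in E_t\setminus E_{Tt}$. Charge any other pair to the anchor $A$ of a heavy site that it serves. Given $A$, there are $O(\log N)$ choices of $t$. There are then $O(1)$ choices of $e$, because $e$ belongs to the $Tt$-separated set $E_{Tt}$ and lies within $O(Tt)$ of $n_A$. ∎

### 3.3 Locating the Sites

**Definition 3.2 (class, address).** *Divide the heavy sites with $r_1\ge t$ into classes according to the ratios $b_2/t,\dots,b_d/t$. For $1\le k\le d$, the address $Y_k$ of a site consists of its scale and the dyadic cube of side $b_{k+1}$ that contains it.*

By (3) there are $O(\log^{d-1}N)$ classes. For the rest of this section all sites belong to one class. Then $Y_k$ determines $Y_{k-1}$, and only $O(1)$ sites share a value of $Y_d$.

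We say that one quantity *leaves* $\ell$ values for another if the second takes at most $\ell$ values once the first is fixed.

**Lemma 3.4.** *Let $S\subset\mathbb R^d$ have diameter $O(D)$, and let each $z\in S$ carry a $j$-dimensional subspace $T(z)$. Suppose that whenever $z,z'\in S$ and $L=|z-z'|$ lies in $[Cb,D/C]$, the projection of $z-z'$ onto at least one of $T(z),T(z')$ has length at most $L/2$. Then $S$ meets $O((1+D/b)^{d-j})$ dyadic cubes of side $b$.*

*Proof.* Split $S$ into $O(1)$ parts of diameter at most $D/C$, such that in each part the projections onto the $T(z)$ are within $1/4$ in norm of the projection onto one $j$-dimensional subspace $T$. A maximal $Cb$-separated subset of a part projects to a $Cb/4$-separated subset of $T^\perp$. So it has $O((1+D/b)^{d-j})$ points. ∎

Suppose $b_k>b_{k+1}$. If $z,z'$ have the same scale and $L=|z-z'|\ge b_{k+1}$, then Lemma 3.2(iii), applied to $y=z$ and $y=z'$, gives

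$$|\Pi_k(z'-z)|\lesssim L^2/b_k.\tag{4}$$

**Proposition 3.1.**

*(i) For $2\le k\le d$, $Y_{k-1}$ leaves $O((b_k/b_{k+1})^{d-k})$ values for $Y_k$.*

*(ii) For $1\le k\le d$, $(F_1,\dots,F_k)$ leaves $O(\log N)$ values for $Y_k$.*

*Proof.* If $b_k=b_{k+1}$, then $Y_k=Y_{k-1}$. Otherwise (i) follows from (4) and Lemma 3.4, with $T(z)=W_k$.

For (ii) with $k=1$, the inequalities $t\le r_1\lesssim Mt$ leave $O(\log N)$ scales. For each scale, (3) leaves $O(1)$ cubes.

Now let $k\ge2$ and $b_k>b_{k+1}$, and fix $F_1,\dots,F_k$ and $Y_{k-1}$. All the sites in question lie within $O(b_{k+1})$ of the same space $W_k$. By (4), their distances satisfy $L\lesssim b_{k+1}+L^2/b_k$. Thus no distance lies in $[Cb_{k+1},b_k/C]$, and Lemma 3.4 with $j=d$ leaves $O(1)$ values for $Y_k$. Induction gives (ii). ∎

### 3.4 Reusing the Facets

The following theorem says that either one dimension can be saved in Proposition 3.1(i), or the facets $F_2,\dots,F_k$ already carry the coarser address.

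**Theorem 3.1 (flat and pinned sites).** *Let $2\le k\le d-1$. The class can be divided into sites that are flat at level $k$ and sites that are pinned at level $k$, so that:*

*(i) among flat sites, $(F_1,Y_{k-1})$ leaves $O\big((b_k/b_{k+1})^{d-k-1}\log N\big)$ values for $Y_k$;*

*(ii) among pinned sites, $(F_2,\dots,F_k)$ leaves $O(\log^2N)$ values for $Y_{k-1}$.*

*Proof.* Write $b=b_k$ and $b'=b_{k+1}$. The ratio $b/b'$ is constant on the class. If it is at most $C$, declare every site flat and use Proposition 3.1(i). Assume from now on that it is larger.

For a site $z$, put $G(z)=F_2\cap\dots\cap F_k$ and $\mu=\lambda_{k1}$. Let $\pi$ be the projection onto the orthogonal complement of $\operatorname{span}(n_2,\dots,n_k)$, and let $\nu=\pi n_1/|\pi n_1|$. For $y\in G(z)$, the vector $y-p$ is orthogonal to $n_2,\dots,n_k$. Hence

$$\Pi_k(y-p)=-\frac{s_1(y)}{|\pi n_1|}\,\nu.\tag{5}$$

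*Step 1: comparing two sites.* Let $z'$ be another site with the same scale and the same $F_1$, and suppose $L=|z-z'|\ge b'$. Denote its data by $p',\mu',v_k'$. For $y\in G(z)$, Lemma 3.2(ii) gives

$$z\cdot(p-y)=\mu s_1(y)+v_k\cdot(p-y),\qquad z'\cdot(p'-y)\ge\mu's_1(y)+v_k'\cdot(p'-y).$$

Subtract, and use $|p-p'|\lesssim L$ and $z'\cdot(p'-p)\le\langle z',p\rangle\lesssim L^2$. The result is

$$(z'-z)\cdot(y-p)\le(\mu-\mu')s_1(y)+O\big(L^2+b'|y-p|\big).\tag{6}$$

Put $\delta=1/100$. We shall use (6) to find unit vectors $e=e(z)$ with

$$|\Pi_ke|\le\delta,\qquad |(z'-z)\cdot e|\le2\delta L.\tag{7}$$

The space $T(z)=W_k+\mathbb Re$ then has dimension $k+1$. If also $L\le b/C$, then (4) and (7) show that the projection of $z'-z$ onto $T(z)$ has length at most $L/2$, as Lemma 3.4 requires.

*Step 2: flanked sites.* Call $z$ *flanked* if $G(z)$ contains points $y_+,y_-$, each at distance at least $b$ from $p$, whose unit directions $e_+,e_-$ from $p$ satisfy $|e_++e_-|\le\delta$. By (5), $\Pi_ke_+$ and $\Pi_ke_-$ are both nonpositive multiples of $\nu$. Hence $|\Pi_ke_+|\le\delta$.

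Take two flanked sites with the same $(F_1,Y_{k-1})$ and with $Cb'\le L\le b/C$. Name them so that $\mu\le\mu'$. Then (6) gives $(z'-z)\cdot e_\pm\le\delta L$, so (7) holds with $e=e_+$. By Lemma 3.4, the flanked sites satisfy the bound in (i). Declare them flat.

*Step 3: corners.* Fix $(F_2,\dots,F_k)$, and list its unflanked sites in order of increasing scale. Retain a site $z$ if its vertex is at distance at least $b(z)$ from the vertices of all sites retained earlier. Call the retained vertices the *corners* of this tuple.

There are $O(1)$ corners, by a Ramsey argument for nearly straight angles (compare [6]). Cover the unit sphere by $O(1)$ sets of diameter $\delta$. Colour each pair of corners by a set containing the direction from the earlier corner to the later one. In a monochromatic triple the middle site would be flanked. Ramsey's theorem therefore bounds the number of corners.

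By construction, we can assign to every unflanked site a corner $c\in G(z)$ of its tuple with

$$|c-p|<b,\qquad Q(c)\lesssim t^2.\tag{8}$$

*Step 4: pinned sites.* The hyperplanes of $F_2,\dots,F_k$ together cut the unit ball in a ball whose radius $R$ depends only on the tuple. It satisfies $R^2=|\pi p|^2+Q(p)$. Lemma 3.2 gives

$$\pi p=\mu\,\pi n_1+O(b'),\qquad |\mu\,\pi n_1|\ge b/2.\tag{9}$$

Hence $R\ge b/4\ge t$.

Let $\chi(c,\rho)$ be the number of distinct corners, of all tuples, within distance $\rho$ of $c$. Corners are vertices of $P$, so $1\le\chi\le N^d$. Declare an unflanked site pinned if

$$R\le M^4t\qquad\text{or}\qquad\chi(c,Cb)\ge2\chi(c,t).$$

For a given tuple, the first condition allows $O(\log N)$ scales. For a given corner, the second allows $O(\log^2N)$ scales. Indeed, $b/t\lesssim M$, so a fraction $\gtrsim1/\log N$ of these scales have disjoint intervals $[t,Cb]$, and $\chi(c,\cdot)$ at least doubles across each interval.

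Once the corner and the scale are known, (8) leaves $O(1)$ values for $Y_{k-1}$. This proves (ii).

*Step 5: the remaining sites.* Declare these flat as well, and fix $(F_1,Y_{k-1})$. The corners $c,c'$ of any two such sites are within $O(b)$ of each other. In fact $|c-c'|\le2t$. Otherwise their $t$-neighbourhoods would be disjoint, and the site with the smaller value of $\chi(\cdot,t)$ would be pinned.

Since $R>M^4t$ and $|p-n_1|\lesssim Mt$, we have $|\pi n_1|\gtrsim M^4t$. By (9),

$$(\mu-1)\pi n_1=\pi(p-n_1)+O(b')=O(Mt).$$

Thus $\mu=1+O(M^{-3})$. Lemma 3.2(ii) and (8) now give $s_1(c)\lesssim b^2\lesssim M^2t^2$. It follows that for $y=c$, the term $(\mu-\mu')s_1(y)$ in (6) is $O(t^2)$.

Apply (6) to $(z,z',c)$ and to $(z',z,c')$. Since $c'-p'=c-p+O(L)$, we obtain

$$|(z'-z)\cdot(c-p)|\lesssim L^2+b'|c-p|.\tag{10}$$

The sites with $|c-p|<b'$ form a set of diameter $O(b')$, so they give $O(1)$ values of $Y_k$. Divide the others into $O(\log N)$ groups with $D\le|c-p|<2D$, where $D$ is a power of two between $b'$ and $b$. Each group has diameter $O(D)$.

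Take $e=(c-p)/|c-p|$. By (5), $|\Pi_ke|\lesssim M^{-2}$. By (10), the second inequality in (7) holds whenever $Cb'\le L\le D/C$. Lemma 3.4 leaves $O((D/b')^{d-k-1})$ values of $Y_k$ in each group. This completes the proof of (i). ∎

## 4. The Volume Bounds

**Theorem 4.1.** *For $d\ge4$ and $N\ge d+1$, we have $V_d(N)\le C N^{\alpha_d}(\log N)^C$, where $C$ depends only on $d$ and*

$$\alpha_4=1,\qquad\alpha_5=\frac32,\qquad\alpha_6=\frac53,\qquad \alpha_d=\sum_{k=1}^{\lfloor d/2\rfloor}\frac{d+1-2k}{d-k}\quad(d\ge7).$$

*Proof.* We may assume that $N$ is large. Divide each class into four parts, according to whether its sites are flat or pinned at levels 2 and 3. By Lemmas 3.1 and 3.3, it is enough to bound the total weight of one nonempty part.

Choose a site uniformly from that part, and let $H$ denote Shannon entropy to base $N$. Write $a\preceq a'$ for $a\le a'+O(\log\log N/\log N)$. Put

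$$g_1=H(Y_1),\qquad g_k=H(Y_k\mid Y_{k-1}),\qquad u_k=\log_N(b_k/b_{k+1})\qquad(k\ge2).$$

Each facet has entropy at most 1. Proposition 3.1 therefore gives

$$g_k\preceq(d-k)u_k\quad(k\ge2),\qquad g_1+\dots+g_k\preceq k.\tag{11}$$

Let $N^E$ be the total weight of the part. The address $Y_d$ determines the site up to $O(1)$ choices. By Lemma 3.2(iv),

$$E\preceq g_1+\sum_{k=2}^d\big(g_k-(k-1)u_k\big).$$

By (11), the terms with $k>d/2$ are $\preceq0$ and may be dropped.

*The case $d\ge7$.* The first inequality in (11) gives

$$E\preceq\sum_{k\le d/2}\frac{d+1-2k}{d-k}\,g_k.$$

The coefficients are positive and decreasing. Summation by parts and the second inequality in (11) give $E\preceq\alpha_d$.

For the other cases, put $h=H(Y_2)=g_1+g_2$ and $x=H(Y_2\mid F_1)$. Then $h\le1+x$ and $x\preceq H(F_2\mid F_1)\le1$. Also $H(Y_1\mid F_1)\preceq0$. Theorem 3.1 gives

$$x\preceq(d-3)u_2\quad\text{if the part is flat at level 2},\tag{12}$$

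$$x\preceq H(F_2\mid Y_1)\preceq1-g_1\quad\text{if it is pinned at level 2}.\tag{13}$$

The last inequality uses $H(Y_1\mid F_2)\preceq0$.

*The cases $d=4,5$.* Here $E\preceq h-u_2$. Under (12),

$$E\preceq1+x-\frac{x}{d-3}\preceq2-\frac1{d-3}=\alpha_d.$$

Under (13) we have $2g_1+g_2\preceq2$. So

$$E\preceq g_1+\frac{d-3}{d-2}\,g_2\preceq\frac{2(d-3)}{d-2}\le\alpha_d.$$

*The case $d=6$.* Now $g_2\preceq4u_2$ and $g_3\preceq3u_3$, so

$$E\preceq h+g_3-u_2-2u_3\preceq h-u_2+g_3/3.\tag{14}$$

Put $y=H(Y_3\mid F_1,Y_2)$. The chain rule gives

$$h+g_3\le H(F_1,Y_3)\le1+x+y.\tag{15}$$

Suppose first that the part is flat at level 3. Then $y\preceq2u_3$, so $E\preceq1+x-u_2$. Under (12), this is $\preceq1+2x/3\preceq5/3$. Under (13), it gives

$$E\preceq2-g_1-\tfrac14g_2.$$

On the other hand, (14) and $h+g_3\preceq3$ give

$$E\preceq1+\tfrac23g_1+\tfrac5{12}g_2.$$

Averaging these two bounds with weights $5/8$ and $3/8$ gives $E\preceq13/8$, which is less than $5/3$.

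Suppose instead that the part is pinned at level 3. Then $H(Y_2\mid F_2,F_3)\preceq0$. By Proposition 3.1(ii),

$$y\preceq H(F_2,F_3\mid Y_2)\preceq2-h.$$

So (15) gives $g_3\preceq3+x-2h$, and (14) becomes

$$E\preceq1+(h+x)/3-u_2.$$

Under (12), this is $\preceq1+h/3\preceq5/3$. Under (13) we have $h+x\preceq1+g_2$, so $E\preceq4/3+g_2/12\preceq3/2$. ∎

## 5. Dependence on Dimension

Put $\alpha_2=\alpha_3=1$. Define $\beta_d=1$ for $d\le4$, $\beta_7=7/4$, and $\beta_d=(d+4)/6$ for all other $d$.

**Theorem 5.1.** *Let $m\ge1$ and $d=m+1$. There are positive constants $c,C$, depending only on $m$, for which the following hold.*

*(i) If $X$ has $q$ facets, $f$ satisfies (1) and $\varepsilon>0$, then with $n_\star=n_\star(f,\varepsilon)$,*

$$I(f,\varepsilon)\le C\,(n_\star+q)^{\alpha_d}\log^C(n_\star+q).$$

*(ii) For every large $N$ there are an $\varepsilon>0$ and a smooth function $f$ on the unit cube, satisfying (1) with $K=1$, such that $n_\star(f,\varepsilon)\le N$ and $I(f,\varepsilon)\ge cN^{\beta_d}$.*

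*(iii) For large $N$, $\;cN^{\beta_d}\le V_d(N)\le CN^{\alpha_d}\log^CN$.*

*Proof.* The upper bound in (iii) is Theorem 4.1 when $d\ge4$, and the triangulation bound when $d\le3$. With Proposition 2.1 it gives (i). Part (ii) is proved in the appendix. With Proposition 2.1 it gives the lower bound in (iii). ∎

**Table 1. Exponents for $V_d(N)$**

| $m$ | $d$ | lower bound $\beta_d$ | upper bound $\alpha_d$ | triangulation bound |
|---|---|---|---|---|
| 1, 2 | 2, 3 | 1 | 1 | 1 |
| 3 | 4 | 1 | 1 | 2 |
| 4 | 5 | 3/2 | 3/2 | 2 |
| 5 | 6 | 5/3 | 5/3 | 3 |
| 6 | 7 | 7/4 | 23/10 | 3 |
| $\ge7$ | $\ge8$ | $(d+4)/6$ | $(1-\ln2)d+O(1)$ | $\lfloor d/2\rfloor$ |

On a fixed domain in at most three variables, no choice of evaluation points beats the gap integral by more than logarithmic factors. This holds even with full knowledge of $f$ and the best constant $K$. From four variables on, the saving can be a power of the integral. By Section 2.1, that saving disappears on our examples as soon as $K$ is overestimated by a fixed factor.

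These results concern the size of certificates, and they do not bound the cost of finding a smallest one from above. We conjecture that $(d+4)/6$ is the true exponent for every $d\ge8$.

## Appendix: Example Functions

We prove Theorem 5.1(ii). It is enough to obtain $n_\star=O(N)$. It is also enough to work on any cube, since replacing $f(y)$ by $\Lambda^{-2}f(\Lambda y)$ and $\varepsilon$ by $\Lambda^{-2}\varepsilon$ preserves $K$, $n_\star$ and $I$.

**Dimensions $m\le3$.** Take $f=0$ on the unit cube, with $\varepsilon=N^{-2/m}$. Then $I=N$, and a grid of $O(N)$ points is a certificate.

**Dimensions $m\ge4$.** Write $m=1+m_1+\dots+m_j$ with every $m_i\in\{3,4\}$. This is possible except for $m=6$, where we take $j=1$ and $m_1=5$. Write $y=(y_0,y_1,\dots,y_j)$ accordingly, and put $\kappa_i=N^{1/(m_i-1)}$.

Choose a maximal $1/\kappa_i$-separated set of unit vectors $\nu$ in $\mathbb R^{m_i}$. It has $O(N)$ elements. Let $D_i$ be defined by the inequalities $\nu\cdot y_i\le\kappa_i-1/\kappa_i$. Every unit vector has inner product at least $1-1/(2\kappa_i^2)$ with some $\nu$, so $D_i$ lies in the ball of radius $\kappa_i$.

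Put $D=[0,N]\times D_1\times\dots\times D_j$. On the cube $X=[-2N,2N]^m$, let $f_0$ be the minimum of the following $O(N)$ paraboloids:

- $(y_0-l)^2+\sum_i(|y_i|^2-\kappa_i^2)$, for $l=0,\dots,N$;
- $|y|^2+As(y)$, for each affine inequality $s\ge0$ defining $D$.

The minimum of the first family is at most $1/4$ on $D$, and so is at most $1/2$ on an open neighbourhood of $D$. For large $A$, the minimum of the second family is negative on the rest of $X$. Hence $f_0\le1/2$ on $X$.

Let $\Omega\subset D$ be the set where $0\le y_0\le N$ and $\kappa_i-2/\kappa_i\le|y_i|\le\kappa_i-1/\kappa_i$ for all $i$. On $\Omega$ we have $f_0\ge-4j$. Its volume is of order

$$N\prod_i\kappa_i^{m_i-2}=N^{1+\sum_i(m_i-2)/(m_i-1)}=N^{\beta_d}.$$

Here we used that $(m_i-2)/(m_i-1)$ equals $m_i/6$ for $m_i=3,4$, and equals $3/4$ for $m_i=5$.

It remains to smooth $f_0$. The function $g=|y|^2-f_0$ is a maximum of affine functions on $\mathbb R^m$. Choose an interior point in each full-dimensional territory of $f_0$ in $X$, and put $f=|y|^2-g*\varphi$, where $\varphi$ is an even mollifier. Since $g*\varphi$ is convex, $f$ satisfies (1) with $K=1$.

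If the support of $\varphi$ is small enough, then $|f-f_0|\le1/4$, and $f=f_0$ near each chosen point. The envelope of the chosen points is then $f_0$, so they form a 1-certificate of size $O(N)$. Finally, $f_\star+1-f\le4j+2$ on $\Omega$, which gives $I(f,1)\gtrsim N^{\beta_d}$. ∎
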